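# Granger Causality Networks in Partially Observed VARs: a Random-Audit Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the links of a Granger causality network survive conditioning on all $N$ series of a larger, mostly unobserved universe. Each series outside the network is observed independently with a known probability $\pi$. Of the universe we require only stationarity, bounded variances and a lower bound on the smallest eigenvalue of the covariance matrix of the lags. Omitted series may thus be numerous, individually strong and driven by factors of any strength. We propose an audit that shortens a ranked list of links, and prove that it asymptotically controls the proportion of links that are spurious relative to the universe. Up to vanishing margins, it retains as many links as an oracle that observes every series and uses the same ranking. If the list is spread over polynomially many causing series and the observed system can be estimated at a polynomial rate, these results hold whenever $\pi\log N\to\infty$. The threshold is sharp: otherwise the share of spurious links cannot be estimated consistently, even from infinitely long time series. If the largest eigenvalue is also bounded, the sharp condition becomes $\pi=N^{-o(1)}$.

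## 1 Introduction

Networks built from Granger causality tests are widely used to describe spillovers in economics and finance (Billio et al., 2012). Each link is defined relative to an information set. Granger (1969) meant this set to cover the whole universe, because a link found with less information may be produced by a series that was left out.

Hecq, Margaritella and Smeekes (2023), henceforth HMS, respond by making the information set as large as the data allow, and develop a post-double-selection (PDS) test for high-dimensional vector autoregressions (VARs). Their application shows how much is at stake. Among 30 realized volatilities, bivariate tests find 803 links and the PDS test finds 54. With 435 realized correlations as further controls it finds 113, which include only 31 of the earlier 54. One would like to know which findings would be left after adding the series that were never collected.

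Existing answers restrict the omitted series. Factor methods treat them as a few pervasive components (Hansen and Liao, 2019). Geiger et al. (2015) limit their number and use non-Gaussian innovations or exclusion restrictions. Salehkaleybar et al. (2018) restrict the graph among them, and Santos et al. (2020) study diffusion networks whose hidden part is an Erdős–Rényi graph. False discovery control is available for large VARs (Uematsu and Yamagata, 2023), but its null hypotheses refer to the observed series.

A different tradition regards the observed controls as a random draw from all controls (Altonji et al., 2005, 2019). It concerns a single coefficient and is used mostly for sensitivity analysis; see Oster (2019) and Diegert et al. (2026). Closest to our method, Loh and Vansteelandt (2021) delete observed controls and extrapolate the resulting path of estimates, a proposal they describe as heuristic. Ameli et al. (2025) extrapolate the spectrum of a matrix from a random submatrix under asymptotic freeness.

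In this paper we show that random sampling of series is enough for false discovery control relative to the whole universe. The researcher ranks links among some core series by any method, for instance the PDS test. An *audit sample* then reveals each other series with a known probability $\pi$. Apart from stationarity and bounded variances, our only restriction on the universe is the eigenvalue condition of HMS. We need the list of links to be spread over many causing series, and the observed system to be estimable. When both requirements hold at polynomial rates in the number $N$ of series, we obtain the following.

1. If $\pi\log N\to\infty$, the audit shortens the list so that, with probability tending to one, at most a fraction $\alpha$ of the retained links is spurious. Up to vanishing margins, it retains as many links as an oracle using the same ranking.
2. The condition $\pi\log N\to\infty$ is necessary and sufficient for consistent estimation of the share of spurious links, when the other links have strengths bounded away from zero. If $\pi\log N\to0$, no valid procedure has more worst-case power than a coin toss.
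3. With a bounded largest eigenvalue, the corresponding sharp condition is $\pi=N^{-o(1)}$.

Hence slightly more than $N/\log N$ series, a vanishing share, suffice to account for all $N$. We know of no earlier false discovery guarantee that allows for such general omitted series.

Several ingredients are borrowed. Extrapolation in the sampling rate, and the logarithmic barrier to it, come from the unseen species problem (Good and Toulmin, 1956; Valiant and Valiant, 2011; Wu and Yang, 2019); Klusowski and Wu (2018) treat sampled graphs. Kong and Valiant (2018) replace an inverse covariance matrix by a polynomial. Our pilot step rests on an argument from the analysis of Nyström approximations (Bach, 2013; Musco and Musco, 2017). Two further observations drive the proof. The eigenvalue condition alone prevents one omitted series from affecting a sizeable share of the list. Moreover, after the pilot step, the smallness of high-order terms offsets the cost of extrapolating them.

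Section 2 sets out the model and Section 3 the procedure. Section 4 contains the asymptotic results, and Section 5 concludes. All proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ for the positive semidefinite order. A prime denotes transposition without conjugation, and $\mathrm e$ is Euler's number. Limits are taken as $N\to\infty$.

## 2 Granger causality relative to the universe

### 2.1 Granger causality networks in VAR models

The universe $\mathcal U=\{1,\dots,N\}$ indexes zero-mean series $y_{j,t}$. Fix a lag length $p$ and let $x_{j,t}=(y_{j,t},\dots,y_{j,t-p+1})'$. For $D\subseteq\mathcal U$, stack these vectors into $x_{D,t}$ and let $\Omega_D=\mathbb E\,x_{D,t}x_{D,t}'$. Subscripts on vectors and matrices select the blocks belonging to the series indicated.

**Assumption 1.** The series are jointly weakly stationary, and

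(a) $\operatorname{Var}(y_{j,t})\le1$ for all $j$;

(b) $\lambda_{\min}(\Omega_{\mathcal U})\ge a$ for a known constant $a\in(0,1]$.

Part (a) fixes the scale, and part (b) is Assumption 2(a) of HMS applied to the universe. The largest eigenvalue may be of order $N$.

The best linear predictor of $y_{i,t}$ given $x_{D,t-1}$ has the coefficient row
$$B_i(D)=\mathbb E(y_{i,t}x_{D,t-1}')\,\Omega_D^{-1},$$
with $1\times p$ blocks $B_{ij}(D)$. Assumption 1 implies $\|B_i(D)\|\le a^{-1/2}$. A *link* is an ordered pair $e=(i,j)$ with $i\ne j$, where $j$ is the causing series. Its *strength* is
$$\sigma_e=\|B_{ij}(\mathcal U)\|^2 .$$
The link is *spurious* if $\sigma_e=0$. When the universe follows a VAR($p$), this says that $j$ does not Granger cause $i$ given all other series. We do not need the VAR structure.

### 2.2 The audit sample

The researcher has a core set $\mathcal C\subset\mathcal U$, which need not be random, and a ranked list $\mathcal L=(e_1,\dots,e_m)$ of distinct links within it. Let $\Delta$ be the largest number of listed links that share a causing series.

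**Assumption 2.**

(a) The list is a function of the core time series, and $m/\Delta\ge m_*$ for a deterministic sequence $m_*$.

(b) The series outside $\mathcal C$ enter the audit sample independently, each with a known probability $\pi\in(0,1]$. The draw is independent of the time series.

Part (a) can be enforced by capping the number of links per causing series. The core and audit series are observed for $T$ periods. Nothing is observed about the other series.

**Remark 1.** Suppose that the whole panel is a random sample of the universe, with inclusion probability $\pi_1$. Assign each of its series to the core by a fair coin. Given the core, the rest of the panel satisfies part (b) with $\pi=\pi_1/(2-\pi_1)$. Known unequal inclusion probabilities can be reduced to their minimum by discarding series at random.

## 3 Inference after a random audit

### 3.1 The need for extrapolation

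Adding the audit sample to the controls does not solve the problem. Suppose that every listed link is spurious, each because of one omitted series of its own. Only a fraction $\pi$ of these series is sampled, so about $(1-\pi)m$ links survive, however large $T$ is.

In this example one could count the links that disappear and divide by $\pi$. In general, omitted series act jointly, substitute for each other and offset each other. We therefore need an expansion of the omitted variable bias that holds without any such structure.

### 3.2 A polynomial form of the omitted variable bias

Assign each audit series by a fair coin to a pilot sample $\mathcal P$ or a second sample $\mathcal S$. Let $\mathcal W=\mathcal U\setminus(\mathcal C\cup\mathcal P)$. Given $\mathcal P$, the series in $\mathcal W$ belong to $\mathcal S$ independently with probability
$$q=\pi/(2-\pi)\ge\pi/2 .$$

Project $x_{\mathcal W,t}$ on $x_{\mathcal C\cup\mathcal P,t}$. Let $\Pi$ be the matrix of coefficients on the core, and let $\tilde x_t$ be the residual. Define
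$$\Psi=\mathbb E\,\tilde x_t\tilde x_t',\qquad \Gamma_i=\mathbb E\,y_{i,t}\tilde x_{t-1}',\qquad \beta_e=B_{ij}(\mathcal C\cup\mathcal P).$$
For $D\subseteq\mathcal W$, let $\Psi_D$ be the principal submatrix of $\Psi$ and $\Pi_D$ the rows of $\Pi$ belonging to $D$. With $G=\Omega_{\mathcal C\cup\mathcal P\cup D}^{-1}$ and $B_i=B_i(\mathcal C\cup\mathcal P\cup D)$, partitioned inversion and partitioned regression give
$$\Psi_D=(G_{DD})^{-1},\quad \Pi_D=-\Psi_DG_{D\mathcal C},\quad \Gamma_{iD}=B_{iD}\Psi_D,\quad \beta_e=B_{ij}+B_{iD}\Pi_{Dj}. \tag{1}$$

Taking $D=\mathcal W$ shows that $\beta_e$ has bias $\Gamma_i\Psi^{-1}\Pi_{\mathcal Wj}$. We replace the inverse by a polynomial. This requires a bound $L$ on $\|\Psi\|$, which the pilot sample supplies: Lemma A.1 shows that $\|\Psi\|=O(\pi^{-1}\log N)$ with high probability, whatever factors the universe contains.

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and define $\kappa_1,\dots,\kappa_{n-1}$ by
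$$Q(\lambda)=\frac{L\,[1-\mathsf T_n(1-2\lambda/L)]}{2n^2\lambda}=1+\sum_{k=1}^{n-1}\kappa_k(\lambda/L)^k .$$
For $D\subseteq\mathcal W$ and $s\in\mathbb C$, put
$$\xi_{k,e}(D)=\Gamma_{iD}\Psi_D^{k-1}\Pi_{Dj},\qquad z_e(D;s)=\beta_e+\sum_{k=1}^{n-1}\kappa_k(s/L)^k\,\xi_{k,e}(D), \tag{2}$$
with $\xi_{k,e}(\emptyset)=0$. The row $z_e(\mathcal W;1)$ approximates $B_{ij}(\mathcal U)$. The variable $s$ records the order of each term.

### 3.3 The audit procedure

For a sublist $\mathcal E\subseteq\mathcal L$ and a Lipschitz function $\varphi:[0,\infty)\to[0,1]$, our target is
$$F(\mathcal E)=\frac1m\sum_{e\in\mathcal E}\varphi(\sigma_e).$$
Let $\psi$ be the best uniform approximation to $\varphi$ on $[0,4a^{-3}]$ by a polynomial of degree at most $d$. With $\nu=2d(n-1)$, define $F_r(D)$ by
$$\frac1m\sum_{e\in\mathcal E}\psi\big(z_e(D;s)z_e(D;s)'\big)=\sum_{r=0}^{\nu}s^rF_r(D). \tag{3}$$

The coefficient $F_r(D)$ is a polynomial of degree at most $r$ in the indicators $1\{v\in D\}$. Its expectation under random sampling is therefore a polynomial of degree at most $r$ in the sampling rate. Evaluating that polynomial at rate one gives $F_r(\mathcal W)$.

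**Algorithm 1** (Random audit of a Granger causality network)

**[1]** Split the audit sample into $\mathcal P$ and $\mathcal S$, and let $\mathcal O=\mathcal C\cup\mathcal P\cup\mathcal S$. Obtain estimates $\hat B_i$ of $B_i(\mathcal O)$, $i\in\mathcal C$, and $\hat G$ of $\Omega_{\mathcal O}^{-1}$.

**[2]** Substitute them into (1) with $D=\mathcal S$. For $D\subseteq\mathcal S$, use submatrices of the results in (2) and (3) to compute $\hat F_r(D)$.

**[3]** Give the series in $\mathcal S$ independent uniform marks on $(0,1)$. Let $D_t$ contain those with mark at most $t$. Compute
$$\hat F(\mathcal E)=\hat F_0(\emptyset)+\sum_{r=1}^{\nu}\sum_{l=0}^{r}\omega_{rl}\,\hat F_r(D_{l/r}),\qquad \omega_{rl}=\prod_{\substack{0\le k\le r\\ k\ne l}}\frac{r/q-k}{l-k}.$$

**[4]** Take $\varphi(x)=\max(1-x/\gamma,0)$ and $\mathcal E_k=\{e_1,\dots,e_k\}$. Let $\hat k$ be the largest $k\in\{\lceil lm/d\rceil:1\le l\le d\}$ for which
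$$\hat F(\mathcal E_k)+\sqrt\varepsilon\le\alpha k/m ,$$
or zero if there is none. Retain the first $\hat k$ links.

Here $\alpha\in(0,1)$ is the nominal level. The tuning parameters are specified in Section 3.4.

**Remark 2.** Step [3] extrapolates each order separately. The weights for order $r$ have size $q^{-r}$, up to a factor exponential in $r$. However, $\|\Psi_{\mathcal S}\|$ is only of order $qL$, so $F_r$ carries a factor $q^r$ on subsets of $\mathcal S$. The two factors cancel, which is what yields the sharp threshold.

**Remark 3.** The inputs to Step [1] correspond to the two kinds of regression in double selection: outcomes on lags, and lags on other lags. The same $T$ periods may be used for the ranking and for the audit.

### 3.4 Tuning parameter selection

All choices depend on one accuracy parameter $\varepsilon\in(0,1]$:
$$L=\frac{64p\log(Np)}{\pi},\qquad n=\big\lceil\sqrt{L/\varepsilon}\,\big\rceil,\qquad d=\lceil1/\varepsilon\rceil,\qquad\gamma=\varepsilon^{1/3}. \tag{4}$$
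If a constant $b\ge1$ with $\lambda_{\max}(\Omega_{\mathcal U})\le b$ is known, one may use $L=b$ instead.

## 4 Asymptotic Properties

We begin with a high-level assumption on the first step and on the rates.

**Assumption 3.**

(a) **Consistency:** For a deterministic sequence $\eta$, with probability tending to one,
$$\max_{i\in\mathcal C}\|\hat B_i-B_i(\mathcal O)\|\le\eta,\qquad\|\hat G-\Omega_{\mathcal O}^{-1}\|\le\eta .$$

(b) **Rate Conditions:** We have $\varepsilon\to0$ and $\delta:=m_*^{-1/2}+\eta\to0$, and one of the following holds:

- (i) $L$ is as in (4), and $\pi^{-1}\log N=o\big(\varepsilon^3\log^2(1/\delta)\big)$;
- (ii) $\lambda_{\max}(\Omega_{\mathcal U})\le b=L$, and $\log(2/\pi)=o\big(\varepsilon^{3/2}\log(1/\delta)\big)$.

Part (a) concerns observed series only. Suppose that the covariance matrix of $(y_{\mathcal C,t}',x_{\mathcal O,t-1}')'$ is estimated with spectral norm error $\eta_0\le a/2$. Write $c_i=\mathbb E\,y_{i,t}x_{\mathcal O,t-1}'$. The plug-in estimators satisfy $\|\hat G-\Omega_{\mathcal O}^{-1}\|\le2\eta_0/a^2$ and
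$$\hat B_i-B_i(\mathcal O)=\big[\hat c_i-c_i-B_i(\mathcal O)(\hat\Omega_{\mathcal O}-\Omega_{\mathcal O})\big]\hat G,$$
so both errors are at most $4\eta_0/a^2$.

If the sample autocovariances have mean squared errors uniformly of order $1/T$, the Frobenius norm gives $\eta_0=O_p(|\mathcal O|/\sqrt T)$ without sparsity. Alternatively, suppose that the rows of the covariance matrix lie in a fixed $\ell_r$-ball with $r<1$, and that the largest entrywise error is $O_p(\sqrt{\log N/T})$. Thresholding then gives an error polynomially small in $T/\log N$ (Bickel and Levina, 2008), and $T$ may be any positive power of $N$.

The leading case of part (b) is $\delta\le N^{-c}$ for some $c>0$. Then:

- condition (i) holds if $\pi\log N\to\infty$, with $\varepsilon=(\pi\log N)^{-1/4}$;
- the rate in condition (ii) holds if $\log(1/\pi)=o(\log N)$, with $\varepsilon=(\log(2/\pi)/\log N)^{1/2}$.

Our first result says that the audit recovers the distribution of link strengths relative to the universe.

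**Theorem 1.** *Let Assumptions 1–3 hold. Let $\varphi:[0,\infty)\to[0,1]$ have Lipschitz constant at most $\Lambda$, where $\varphi$ and $\Lambda\ge1$ may depend on $N$. Consider at most $\delta^{-1/4}$ sublists, each a function of the core time series. There is a constant $C$, depending only on $a$ and $p$, such that with probability tending to one*
$$|\hat F(\mathcal E)-F(\mathcal E)|\le C\Lambda\varepsilon\quad\text{for all these sublists.}$$
*The convergence is uniform over any class of universes for which Assumption 3(a) holds uniformly.*

**Theorem 2.** *Under Assumptions 1–3, with probability tending to one, the output of Algorithm 1 has both of the following properties.*

*(a) At most $\alpha\hat k$ of the retained links are spurious.*

*(b) We have $\hat k\ge k$ for every $k\le m$ that satisfies $\#\{l\le k:\sigma_{e_l}<\gamma\}\le\alpha k-3\sqrt\varepsilon\,m$.*

By part (a), the false discovery rate relative to the universe is at most $\alpha+o(1)$. This needs no lower bound on nonzero strengths, and it holds even if every link is spurious. Part (b) is the comparison with an oracle, which would retain the largest $k$ such that at most $\alpha k$ of the first $k$ links are spurious. The audit pays a margin of $o(m)$ links and may treat strengths below $\gamma\to0$ as zero.

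We next show that the sampling rates cannot be improved. For this purpose we reveal $N$, $\pi$ and the entire joint law of the observed series, which corresponds to $T=\infty$.

**Theorem 3.** *Let $a\le1/8$. Let the list consist of $m=\lfloor N^{1/3}\rfloor$ links whose $2m$ distinct endpoints form the core. In each case below there are two priors on stable Gaussian VAR($p$) universes satisfying Assumption 1, with three properties. The distributions of the revealed information are at total variation distance $o(1)$. Every strength is zero or at least $\sigma_0$. Under the second prior no link is spurious.*

*(a) If $\pi\log N\to0$, the share of spurious links under the first prior is $1-o_p(1)$, and $\sigma_0=1/36$.*

*(b) If $\pi\log N\le M$ for a constant $M$, that share is at least $c_M-o_p(1)$ for some $c_M>0$, and $\sigma_0=1/36$.*

*(c) If $\pi\le N^{-c}$ for a constant $c>0$, that share is one, $\sigma_0>0$ depends only on $c$, and all universes satisfy $\lambda_{\max}(\Omega_{\mathcal U})\le2$.*

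*In cases (a) and (c), a procedure whose false discovery rate is uniformly at most $\alpha+o(1)$ retains an expected fraction of at most $\alpha+o(1)$ of the links under the second prior.*

To combine the results, call a sequence $\pi$ *sufficient* for a class of universes if the following holds for all $c,\sigma_0>0$. Given the law of the observed series, the share of spurious links can be estimated consistently, uniformly over the class and over lists with $m/\Delta\ge N^c$ whose nonzero strengths are at least $\sigma_0$.

**Corollary 1.** *Let $a\le1/8$ and $b\ge2$. For the universes satisfying Assumption 1, $\pi$ is sufficient if and only if $\pi\log N\to\infty$. For those that also satisfy $\lambda_{\max}(\Omega_{\mathcal U})\le b$, it is sufficient if and only if $\log(1/\pi)=o(\log N)$.*

**Remark 4.** A guarantee for each separate link is not available. The construction for Theorem 3(c), with one link and one omitted series, gives two priors at distance at most $\pi$. The worst-case power of a test of one link therefore exceeds its size by at most $\pi$. The audit works by pooling evidence over links.

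## 5 Conclusion

Random sampling of series makes Granger's universal information set usable for large networks. Under a minimum eigenvalue condition, a long and well-spread list of links can be cut so that few of those retained are spurious relative to the universe, provided that the observed system can be estimated. At polynomial rates, the audit sample needs to be of larger order than $N/\log N$, and this order is sharp for estimating the share of spurious links.

The results are asymptotic, and our error bound decreases only logarithmically. We do not claim that this rate is optimal, and we have not studied finite-sample performance. The sampling assumption is essential, since the guarantee refers to the population from which the audit sample was drawn. It is most credible where a complete register of firms or assets exists but the series are costly to construct. Unknown sampling probabilities and growing lag lengths remain open.

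## Appendix A: Proofs

The letter $C$ denotes constants that depend only on $a$ and $p$ and may change between occurrences. We use four published results.

**(F1)** (Tropp, 2012, Theorem 1.1 and Lemmas 3.4 and 5.8.) Let $X$ be a sum of independent positive semidefinite $n_0\times n_0$ matrices, each of norm at most $\rho$. Then
$$\mathbb E\exp(\|X\|/\rho)\le n_0\exp\big((\mathrm e-1)\|\mathbb EX\|/\rho\big).$$
If $\mathbb EX=I$, then also $\mathbb P(\lambda_{\min}(X)\le1/2)\le n_0\exp(-1/(8\rho))$.

**(F2)** (Efron and Stein, 1981.) If elements enter a random set $D$ independently, then
$$\operatorname{Var}f(D)\le\mathbb E\sum_{v\in D}\big(f(D)-f(D\setminus v)\big)^2 .$$

**(F3)** (Jackson's and Bernstein's inequalities; see DeVore and Lorentz, 1993.) A $\Lambda$-Lipschitz function on $[0,R]$ is within $C_0R\Lambda/d$ of a polynomial of degree $d$, with $C_0$ absolute. A polynomial of degree $d$ bounded by one on $[-1,1]$ has modulus at most $\max_\pm|u\pm\sqrt{u^2-1}|^d$ at $u\in\mathbb C$.

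**(F4)** (Coppersmith and Rivlin, 1992.) A polynomial of degree $n\le H$ that is bounded by one on $\{0,\dots,H\}$ is bounded by $C_1\exp(C_2n^2/H)$ on $[0,H]$, with $C_1,C_2$ absolute.

**Lemma A.1.** *Let $L$ be as in (4). With probability at least $1-(Np)^{-1}$, the pilot sample satisfies $\|\Psi\|\le L$. Given any such pilot sample,*
$$\mathbb P(\|\Psi_{\mathcal S}\|>2qL)\le(Np)^{-1},\qquad\mathbb E\|\Psi_{\mathcal S}\|^k\le(2qL)^k\quad\text{for }1\le k\le8\log(Np).$$

*Proof.* Let $\Phi_v$ be the $Np\times p$ block of columns of $\Omega_{\mathcal U}^{1/2}$ belonging to series $v$. Then $\|\Phi_v\|^2\le p$. Put
$$Y=\sum_{v\notin\mathcal C}\Phi_v\Phi_v',\qquad Y_{\mathcal P}=\sum_{v\in\mathcal P}\Phi_v\Phi_v',\qquad\tau=16p\log(Np),\qquad Z=\big(\tfrac\pi2Y+\tau I\big)^{-1/2}.$$
The matrix $Z(Y_{\mathcal P}+\tau I)Z$ has mean $I$. After splitting $\tau Z^2\preceq I$ into $\lceil\tau/p\rceil$ equal pieces, it is a sum of independent positive semidefinite matrices of norm at most $p/\tau$. By (F1), with probability at least $1-(Np)^{-1}$ we have $(Y_{\mathcal P}+\tau I)^{-1}\preceq2Z^2$.

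Let $\mathcal M$ project onto the orthogonal complement of the columns of $\Phi_{\mathcal C\cup\mathcal P}$. Its range lies in the kernel of $Y_{\mathcal P}$, so $\mathcal M\preceq\tau(Y_{\mathcal P}+\tau I)^{-1}$. Since $\Psi=\Phi_{\mathcal W}'\mathcal M\Phi_{\mathcal W}$ and $\Phi_{\mathcal W}\Phi_{\mathcal W}'\preceq Y$,
$$\|\Psi\|\le2\tau\|ZYZ\|\le4\tau/\pi=L .$$

Now condition on such a pilot sample. Apply (F1) to $X=\sum_{v\in\mathcal S}\mathcal M\Phi_v\Phi_v'\mathcal M$, for which $\|X\|=\|\Psi_{\mathcal S}\|$ and $\|\mathbb EX\|\le qL$. As $qL/p\ge32\log(Np)$, the variable $V=\|\Psi_{\mathcal S}\|/p$ satisfies
$$\log\mathbb E\,\mathrm e^V\le\log(Np)+(\mathrm e-1)qL/p\le\tfrac74\,qL/p .$$
Markov's inequality gives the tail bound. The function $(\log x)^k$ is concave for $x\ge\mathrm e^k$, so Jensen's inequality gives
$$\mathbb EV^k\le\mathbb E\big(\log\mathrm e^{k+V}\big)^k\le\big(k+\log\mathbb E\,\mathrm e^V\big)^k .$$
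The moment bound follows because $k\le qL/(4p)$. ∎

**Lemma A.2.** *We have $1+\sum_k|\kappa_k|\le6^n$. If $\|\Psi\|\le L$, then $\|z_e(\mathcal W;1)-B_{ij}(\mathcal U)\|\le a^{-3/2}\varepsilon$ for every listed link.*

*Proof.* All roots of $1-\mathsf T_n$ lie in $[-1,1]$, so all roots of $Q$ are positive and its coefficients alternate in sign. Hence
$$1+\sum_k|\kappa_k|=Q(-L)=\frac{\mathsf T_n(3)-1}{2n^2}\le6^n .$$
Next use (1) with $D=\mathcal W$, so that $B_i=B_i(\mathcal U)$ and $G=\Omega_{\mathcal U}^{-1}$. This gives
$$z_e(\mathcal W;1)=\beta_e+B_{i\mathcal W}\big(Q(\Psi)-I\big)\Pi_{\mathcal Wj}=B_{ij}-B_{i\mathcal W}\,Q(\Psi)\Psi\,G_{\mathcal Wj}.$$
On $[0,L]$ we have $0\le\lambda Q(\lambda)\le L/n^2\le\varepsilon$. Finally, $\|B_i\|\le a^{-1/2}$ and $\|G\|\le a^{-1}$. ∎

**Lemma A.3.** *Let $D\subseteq\mathcal W$ and $\lambda=\|\Psi_D\|$. Then $\|\Gamma_{iD}\|^2\le\lambda$ and $\|\Pi_D\|^2\le\lambda/a$. For $k\ge1$ we have $\|\xi_{k,e}(D)\|\le a^{-1/2}\lambda^k$ and*
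$$\Big\{\sum_{v\in D}\Big(\sum_{e\in\mathcal L}\|\xi_{k,e}(D)-\xi_{k,e}(D\setminus v)\|\Big)^2\Big\}^{1/2}\le k\lambda^k\sqrt{pm\Delta/a}.$$

*Proof.* The first bound follows from $\Gamma_{iD}\Psi_D^{-1}\Gamma_{iD}'\le\operatorname{Var}(y_{i,t})\le1$. For the second, the core block of $\Omega_{\mathcal C\cup\mathcal P\cup D}^{-1}$ equals the core block of $\Omega_{\mathcal C\cup\mathcal P}^{-1}$ plus $\Pi_D'\Psi_D^{-1}\Pi_D$. Hence $\Pi_D'\Psi_D^{-1}\Pi_D\preceq a^{-1}I$. The bound on $\xi_{k,e}$ follows from these two.

Work in the coordinates of $D$. Let $E_v$ project onto the $p$ coordinates of $v$. Deleting $v$ inserts $I-E_v$ at each of the $k$ junctions of the product defining $\xi_{k,e}$. Inserting these factors one at a time gives
$$\xi_{k,e}(D)-\xi_{k,e}(D\setminus v)=\sum_{l=1}^k u^{(l)}_{iv}\,w^{(l)}_{vj},$$
where
$$u^{(l)}_{iv}=\Gamma_{iD}\Psi_D^{l-1}E_v,\qquad w^{(l)}_{vj}=E_v\big[\Psi_D(I-E_v)\big]^{k-l}\Pi_{Dj}.$$
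For each $i$ we have $\sum_v\|u^{(l)}_{iv}\|^2\le\lambda^{2l-1}$. For each $v$, the $w^{(l)}_{vj}$ are the column blocks of a matrix of rank at most $p$ and squared norm at most $\lambda^{2(k-l)+1}/a$. Its Frobenius norm therefore gives $\sum_j\|w^{(l)}_{vj}\|^2\le p\lambda^{2(k-l)+1}/a$.

Each $j$ is the causing series of at most $\Delta$ links. By the Cauchy–Schwarz inequality,
$$\sum_v\Big(\sum_{(i,j)\in\mathcal L}\|u^{(l)}_{iv}\|\,\|w^{(l)}_{vj}\|\Big)^2\le\frac{\Delta p\lambda^{2(k-l)+1}}a\sum_{(i,j)\in\mathcal L}\sum_v\|u^{(l)}_{iv}\|^2\le\frac{pm\Delta\lambda^{2k}}a .$$
Take square roots and sum over $l$. ∎

**Proof of Theorem 1.** Put $\ell=2qL$ under Assumption 3(b)(i) and $\ell=L$ under (b)(ii). Then $1\le\ell\le2n^2$, and $\chi=\ell/(qL)$ equals $2$ or $1/q$, respectively. We have $nd\le4\sqrt L\,\varepsilon^{-3/2}$ and $1/q\le2/\pi$. Thus, for every fixed $C$ and all large $N$,
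$$(C\chi)^{2nd}\le\delta^{-1/4},\qquad\delta^{1/2}\le\varepsilon. \tag{A.1}$$
Since $m\le N\Delta$, we have $\delta\ge N^{-1/2}$, and hence $\nu=o(\log N)$.

Condition on the core time series and on a pilot sample with $\|\Psi\|\le L$. By Lemma A.1 in case (i), and trivially in case (ii), such a pilot sample occurs with probability tending to one, and
$$\mathbb E\|\Psi_{\mathcal S}\|^{2r}\le\ell^{2r}\quad(r\le\nu),\qquad\mathbb P(\|\Psi_{\mathcal S}\|>\ell)\le(Np)^{-1}. \tag{A.2}$$

We need two deterministic bounds. First, the weights satisfy
$$\sum_{l=0}^r|\omega_{rl}|\le\sum_{l=0}^r\frac{(r/q)^r}{l!\,(r-l)!}=\frac{(2r/q)^r}{r!}\le(2\mathrm e/q)^r. \tag{A.3}$$
Second, $|\psi|\le2$ on $[0,4a^{-3}]$. By (F3), $|\psi(u)|\le2(3+|u|)^d$ on $\mathbb C$, and Cauchy's estimate bounds its derivative by $2(4+|u|)^d$. Consequently,
$$z\mapsto\psi(zz')\ \text{ is }C^{nd}\text{-Lipschitz on }\{z\in\mathbb C^{1\times p}:\|z\|\le2a^{-1/2}6^n\}. \tag{A.4}$$

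Let $\tilde F$ be the statistic in Step [3] computed from the population values $F_r$. We treat its bias, its variance and its distance from $\hat F$ in turn.

*Bias.* The set $D_t$ contains the series of $\mathcal W$ independently with probability $qt$. Write $F_r(D)$ as a multilinear polynomial of degree at most $r$ in the indicators. Taking expectations replaces each indicator by $qt$. So $\mathbb EF_r(D_t)$ is a polynomial in $t$ of degree at most $r$, whose value at $t=1/q$ is $F_r(\mathcal W)$. The $\omega_{rl}$ are the Lagrange weights for this evaluation from the nodes $l/r$. Hence
$$\mathbb E\tilde F=\sum_{r=0}^\nu F_r(\mathcal W)=\frac1m\sum_{e\in\mathcal E}\psi\big(\|z_e(\mathcal W;1)\|^2\big).$$
By Lemma A.2, the argument of $\psi$ lies in $[0,4a^{-3}]$ and is within $C\varepsilon$ of $\sigma_e$. With (F3), this gives $|\mathbb E\tilde F-F(\mathcal E)|\le C\Lambda\varepsilon$.

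*Variance.* Fix a nonempty $D\subseteq\mathcal W$ and let $\lambda=\|\Psi_D\|$, which is positive. Write $F(D;s)$ for the left side of (3). On the circle $|s|=L/\lambda$, Lemmas A.2 and A.3 bound the norms of $z_e(D;s)$ and $z_e(D\setminus v;s)$ by $a^{-1/2}6^n$. By (A.4), Lemma A.3 and Minkowski's inequality,
$$\Big\{\sum_{v\in D}|F(D;s)-F(D\setminus v;s)|^2\Big\}^{1/2}\le\frac{C^{nd}}m\sum_{k=1}^{n-1}k|\kappa_k|\sqrt{pm\Delta/a}\le C^{nd}m_*^{-1/2}.$$
Cauchy's coefficient estimate for this vector-valued polynomial in $s$ yields
$$\Big\{\sum_{v\in D}\big(F_r(D)-F_r(D\setminus v)\big)^2\Big\}^{1/2}\le C^{nd}m_*^{-1/2}\big(\|\Psi_D\|/L\big)^r .$$
Since $\|\Psi_{D_t}\|\le\|\Psi_{\mathcal S}\|$, (F2) and (A.2) bound the standard deviation of $F_r(D_t)$ by $C^{nd}m_*^{-1/2}(q\chi)^r$. Using (A.3) and then (A.1),
$$\operatorname{Var}(\tilde F)^{1/2}\le C^{nd}m_*^{-1/2}\sum_{r=1}^\nu(2\mathrm e\chi)^r\le(C\chi)^{2nd}\delta\le\delta^{3/4}.$$
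By Chebyshev's inequality and a union bound, $|\tilde F-\mathbb E\tilde F|\le\delta^{1/2}$ for all the sublists with probability at least $1-\delta^{1/4}$.

*Estimation error.* This step is deterministic on the event that $\|\Psi_{\mathcal S}\|\le\ell$ and the bounds in Assumption 3(a) hold. That event has unconditional probability tending to one. By (A.1), $\ell^2\eta\to0$. Thus $\hat G_{\mathcal{SS}}$ is invertible, with
$$\|\hat\Psi_{\mathcal S}\|\le2\ell,\qquad\|\hat\Psi_{\mathcal S}-\Psi_{\mathcal S}\|\le2\ell^2\eta .$$
By (1), the errors in $\hat\Psi_{\mathcal S}$, $\hat\Pi_{\mathcal S}$, $\hat\Gamma_{i\mathcal S}$ and $\hat\beta_e$ are all at most $\eta_1=C\ell^2\eta\le1$. Submatrices inherit these bounds.

For $D\subseteq\mathcal S$, the factors of $\hat\xi_{k,e}(D)$ thus have norms at most $2\sqrt\ell$, $2\ell$ and $2\sqrt{\ell/a}$. Replacing one factor at a time gives
$$\|\hat\xi_{k,e}\|\le2a^{-1/2}(2\ell)^k,\qquad\|\hat\xi_{k,e}-\xi_{k,e}\|\le2a^{-1/2}(k+1)(2\ell)^k\eta_1 .$$
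On the circle $|s|=L/(2\ell)$, both $\hat z_e$ and $z_e$ lie in the ball in (A.4), and they differ by at most $Cn6^n\eta_1$. Cauchy's estimate now gives
$$|\hat F_r(D)-F_r(D)|\le C^{nd}\eta\,(2q\chi)^r .$$
By (A.3) and (A.1), $|\hat F-\tilde F|\le(C\chi)^{2nd}\eta\le\delta^{3/4}$ for every sublist.

The three errors add up to at most $C\Lambda\varepsilon$. None of the bounds depends on the universe, which proves uniformity. ∎

**Proof of Theorem 2.** Step [4] uses at most $d\le\delta^{-1/4}$ sublists, and $\Lambda=\varepsilon^{-1/3}$. By Theorem 1, with probability tending to one all its estimation errors are at most $C\varepsilon^{2/3}\le\sqrt\varepsilon$. We work on this event and use $1\{x=0\}\le\varphi(x)\le1\{x<\gamma\}$.

If $\hat k>0$, the number of retained spurious links is at most
$$mF(\mathcal E_{\hat k})\le m\big(\hat F(\mathcal E_{\hat k})+\sqrt\varepsilon\big)\le\alpha\hat k .$$
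This proves (a). For (b), let $k'$ be the smallest grid point with $k'\ge k$. Then $k'-k\le m/d\le\varepsilon m$, and
$$\hat F(\mathcal E_{k'})+\sqrt\varepsilon\le F(\mathcal E_k)+\varepsilon+2\sqrt\varepsilon\le\alpha k/m\le\alpha k'/m .$$
Hence $\hat k\ge k'\ge k$. ∎

The next lemma is a moment-matching argument of the kind used by Wu and Yang (2019). Its first construction adapts that of Špalek (2008), and its second follows Buhrman et al. (1999).

**Lemma A.4.** *In cases (a) and (b) of Theorem 3, for large $N$ there are distributions $\mu_0,\mu_1$ on $\{0,\dots,H\}$, with $H=O(\log^3N)$, such that the two mixtures of $\operatorname{Bin}(h,\pi)$ over $h$ are at total variation distance at most $1/N$. Moreover, $\mu_1(0)=0$, while $\mu_0(0)\to1$ in case (a) and $\mu_0(0)\ge c_M>0$ in case (b).*

*Proof.* In this proof let $n=\lceil\log_2N\rceil$. Suppose that $\mu_0$ and $\mu_1$ share their first $n$ moments and that $\pi H\le n/(4\mathrm e)$. The generating function of $\operatorname{Bin}(h,\pi)$ is $\sum_r\binom hr\pi^r(u-1)^r$. The terms with $r\le n$ have equal expectations under the two distributions. The absolute coefficients of $(u-1)^r$ sum to $2^r$, so the distance is at most
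$$\sum_{r>n}\frac{(2\pi H)^r}{r!}\le\sum_{r>n}\Big(\frac{2\mathrm e\pi H}r\Big)^r\le2^{-n}\le\frac1N .$$
It remains to find a signed measure $w$ on $\{0,\dots,H\}$ that annihilates polynomials of degree at most $n$ and has $w(0)=1$. Its positive and negative parts have equal mass, and we normalize them to obtain $\mu_0$ and $\mu_1$. Then $\mu_1(0)=0$, and $\mu_0(0)$ is the reciprocal of that mass.

In case (a), choose integers $R\to\infty$ with $R\le n$ and $\pi nR\to0$. Let $H=Rn^2$. On the nodes $\{0,1\}\cup\{Rk^2:1\le k\le n\}$, take $w(x)$ proportional to $\prod_{x'\ne x}(x-x')^{-1}$. This is a divided difference, so it annihilates polynomials of degree at most $n$. We have $w(1)<0$ and
$$|w(Rk^2)|=\frac{2\,(n!)^2}{(n-k)!\,(n+k)!\,(Rk^2-1)}\le\frac2{Rk^2-1}.$$
The positive part therefore has mass $1+O(1/R)$.

In case (b), let $H=\lfloor n^2/(8\mathrm eM)\rfloor$. For large $N$ we have $n\le2\log N$, so $\pi H\le n/(4\mathrm e)$, and also $n\le H-1$. Apply (F4) on $\{1,\dots,H\}$ and then (F3) on $[1,H]$. Since $n^2/H$ is bounded, every polynomial $P$ of degree at most $n$ satisfies
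$$|P(0)|\le C_M\max_{h\in\{1,\dots,H\}}|P(h)|,$$
where $C_M$ depends only on $M$. By the Hahn–Banach theorem, $P(0)=-\sum_{h=1}^Hw(h)P(h)$ for some weights with $\sum_{h\ge1}|w(h)|\le C_M$. Setting $w(0)=1$ gives $\mu_0(0)\ge1/(1+C_M)$. ∎

**Proof of Theorem 3.** Each universe consists of $m$ independent blocks, one per link, padded to size $N$ with independent standard Gaussian white noise series. Series outside the core receive uniformly random labels.

*Cases (a) and (b).* Under the first and second prior, draw $h$ independently for each block from $\mu_0$ and $\mu_1$, respectively. Let $f,g,w,u,g_1,\dots,g_h$ be independent standard Gaussian white noises. The block of link $(i,j)$ contains the series $w_t$, the $h$ proxies $f_t+g_{k,t}$, and
$$y_{j,t}=f_t+g_t+w_t,\qquad y_{i,t}=\tfrac12(f_{t-p}-g_{t-p})+w_{t-p}+u_t .$$
Divide all series in the block by $\sqrt3$. This leaves the regression coefficients unchanged and makes every variance at most one.

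All series but $y_i$ are independent of the past. The conditional mean of $y_{i,t}$ given the past depends only on the other series of the block at time $t-p$. The block is therefore a stable Gaussian VAR($p$).

Within a window of $p$ periods, $y_i$ is independent of the other series, and different dates are independent. Before rescaling, a combination of $y_{j,t}$, $w_t$ and the proxies with weights $c_1,c_2,c_3,\dots$ has variance at least
$$c_1^2+(c_1+c_2)^2+\sum_{k\ge3}c_k^2\ge\frac{3-\sqrt5}2\sum_kc_k^2 .$$
Hence $\lambda_{\min}(\Omega_{\mathcal U})\ge(3-\sqrt5)/6>1/8$.

Given the proxies, $f_t$ has variance $v=1/(h+1)$. In the universe, the coefficient of $y_{j,t-p}$ in the predictor of $y_{i,t}$ is thus
$$\frac{v-1}{2(v+1)}=-\frac h{2(h+2)},$$
and the other lags have coefficient zero. The link is spurious if $h=0$ and has strength at least $1/36$ otherwise. The claims about the shares follow from Lemma A.4 and the law of large numbers.

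The revealed law is determined by the random labels and by three sets of counts: whether each $w$ is sampled, the number of sampled proxies in each block, and the number of sampled padding series. Given the counts, it has the same distribution under both priors. The indicators for the $w$ are independent of the other counts and do not depend on the prior. The vectors of proxy counts are at distance at most $m/N$, by Lemma A.4.

Given everything else, the padding count is $\operatorname{Bin}(N-3m-\sum h,\pi)$. By unimodality, adding one trial to a binomial changes it in total variation by $\pi$ times its largest point mass. Here this is $O(\sqrt{\pi/N})$. We may therefore replace the padding count by an independent $\operatorname{Bin}(N-3m,\pi)$ variable at a cost of $O(mH/\sqrt N)=o(1)$. The total distance tends to zero.

*Case (c).* Fix an integer $k>1/c$. Let $J$ be the adjacency matrix of a path on $k$ vertices, and put
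$$\theta=\tfrac1{16}\big[(I+J/4)^{-1}\big]_{1k}=\frac{(-1/4)^{k-1}}{16\det(I+J/4)},\qquad0<|\theta|\le\tfrac18 .$$
In each block, let $(y_{j,t},w_{1,t},\dots,w_{k,t},y_{i,t+p})$ be Gaussian and independent over $t$, with unit variances. Consecutive entries have covariances $s_0/4,\dots,s_k/4$, where $s_l\in\{-1,1\}$. The first and last entries have covariance $\theta$, and all other covariances vanish. By Gershgorin's theorem the eigenvalues lie in $[1/2,3/2]$. As before, this defines a stable VAR($p$), and the eigenvalues of $\Omega_{\mathcal U}$ lie in the same interval.

The covariance of $y_{i,t+p}$ and $y_{j,t}$ given the $w$'s is $\theta(1-s_0\cdots s_k)$. Draw the signs uniformly, subject to product $1$ under the first prior and product $-1$ under the second. All links are then spurious under the first prior, and all have strength at least $\sigma_0=4\theta^2$ under the second.

If some $w_l$ of a block is not sampled, the revealed law involves only a proper subset of its signs. Such a subset is uniformly distributed under both priors. The total variation distance is therefore at most $m\pi^k\to0$.

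Finally, the fraction of the list that a procedure retains is at most its false discovery proportion plus the share of links that are not spurious. In cases (a) and (c), its expectation under the first prior is thus at most $\alpha+o(1)$. The total variation bound transfers this to the second prior. ∎

**Proof of Corollary 1.** For sufficiency, apply Theorem 1 with $\eta=0$, $m_*=N^c$, $\mathcal E=\mathcal L$ and the function $\varphi$ of Step [4]. Use the values of $\varepsilon$ given after Assumption 3. Eventually $\gamma<\sigma_0$, so $F(\mathcal L)$ is the share of spurious links, and it is estimated with error $O_p(\varepsilon^{2/3})$.

For necessity, suppose that the stated condition fails. Along a subsequence we then have $\pi\log N\le M$ in the first case, and $\pi\le N^{-c}$ for some $c>0$ in the second. Theorem 3(b) or 3(c) gives two priors that cannot be distinguished, although their shares of spurious links differ by a positive constant. This rules out uniform consistency. ∎
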